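# Estimating the j-th Lightest k-Cut within a Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

List the weights of all cuts of an undirected graph, with $n$ vertices and non-negative edge weights, in increasing order, and do the same for its Gomory–Hu tree. A single cut can be $n-1$ times heavier in the tree than in the graph. We show that the two lists nevertheless agree at every position within a factor of $(n-1)^2/\lfloor n^2/4\rfloor<4$, and that this factor is best possible for each $n$. For partitions into $k$ non-empty parts, not necessarily connected, the lists agree within a factor of 4, and their partial sums within a tight factor of $2-2/n$. Hence the weight of the $j$-th lightest such partition can be estimated within a factor of 4 in polynomial time, using $n-1$ maximum flow computations, even when $j$ is exponentially large.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with non-negative edge weights. A *$k$-cut* will mean an unordered partition of $V$ into $k$ non-empty parts, which need not be connected. Its weight is the total weight of the edges joining different parts. Write the weights of all $k$-cuts, with repetitions, as $c_1\le c_2\le\cdots$. The *ranking problem* is to find $c_j$, given $G$, $k$ and an integer $j$ in binary. For $j=1$ this is the minimum $k$-cut problem. For $k=2$ and $j=2^{n-1}-1$ it is the maximum cut problem, so it is NP-hard already for $k=2$.

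Let $t_1\le t_2\le\cdots$ be the corresponding list for a Gomory–Hu tree [GoHu] of $G$. The approximation theorem of Saran and Vazirani [SV], in the form given in [Va], says that $c_1\le t_1\le(2-2/k)c_1$. Their proof follows the Gomory–Hu cuts through the sorted list of all cuts of $G$. We ask whether these $n-1$ cuts approximate the whole list, and not just its first entry.

Cut by cut they do not. The tree can overestimate a cut by a factor of $n-1$, and for balanced partitioning the method of [SV] has a tight ratio of $n/2$. We show that all but a constant factor of this error disappears on sorting. For $k=2$ and every $j$,

$$c_j\;\le\;t_j\;\le\;\rho_n\,c_j,\qquad\text{where}\quad \rho_n=\frac{(n-1)^2}{\lfloor n^2/4\rfloor}<4 .$$

Here the $t_j$ are simply the sums of the non-empty subsets of the $n-1$ tree weights. The factor $\rho_n$, which equals $(2-2/n)^2$ for even $n$, is attained for every $n$.

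For general $k$ we prove $c_j\le t_j\le 4c_j$. Up to an additive term of one tree weight, the factor is at most $2k/(k-1)$, and no smaller constant will do. We also show that the $j$ lightest $k$-cuts of the tree have total weight within $2-2/n$ of the $j$ lightest $k$-cuts of $G$. These bounds give a polynomial time 4-approximation for the ranking problem. We know of no earlier constant factor approximation, even for $k=2$.

Cuts can be listed in increasing order with polynomial delay [VY], which solves the case $k=2$ when $j$ is polynomially bounded. Much is also known about the number of light cuts. There are at most $n^{2\alpha}$ cuts within a factor $\alpha$ of the minimum [KS], and $O(n^{\lfloor2\alpha\rfloor})$ for fixed $\alpha$ [Ka]; see [BCW] for an approach by uncrossing. Versions for $k$-cuts appear in [CQX, GHLL], and the optimal exponents for fixed $k$ and $\alpha$ were recently found by Cong and Xu [CX]. Fung and Harvey [FH], and independently Hariharan and Panigrahi, bound the number of traces of light cuts on a set of highly connected edges. These are worst-case upper bounds, and on a given graph they may be exponentially far from the truth. Our bounds are two-sided on every graph. Trees with additional vertices approximate each cut individually [Ra], but with a polylogarithmic loss.

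The algorithm, RANK, is described in Section 2. In Section 3 we prove the bound $\rho_n$, by combining the order-shattering of Anstee, Rónyai and Sali [ARS] with a packing of disjoint balls, a device familiar from multicut algorithms [GVY]. Shattering arguments have been applied to small cuts before, in [Kl, GLL]. Section 4 treats $k$-cuts, and builds on Karger's idea of charging cuts to spanning trees [Ka]. We then give the tight examples and the consequences for counting.

## 2 Algorithm RANK

Let $2\le k\le n$. We write $wt(P)$ for the weight in $G$ of a partition $P$, and call a 2-cut a *cut*. Let $\lambda(u,v)$ be the minimum weight of a cut separating $u$ and $v$.

Let $T$ be a tree on $V$, not necessarily a subgraph of $G$, with non-negative edge weights $g$. We write $g_1\le\dots\le g_{n-1}$ for these weights, and $g(P)$ for the weight in $T$ of a partition $P$. We call $T$ *admissible* if $g(uv)\le\lambda(u,v)$ for each of its edges $uv$. It is a *Gomory–Hu tree* if, for each edge $uv$, the two components of $T-uv$ form a cut of $G$ of weight $g(uv)=\lambda(u,v)$. Such a tree exists and can be found with $n-1$ maximum flow computations [GoHu].

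Admissibility survives contraction. If the ends of an edge of $T$ are identified in both $G$ and $T$, the new tree is admissible for the new graph, since every cut of the new graph is a cut of $G$.

**Lemma 1** *If $T$ is a Gomory–Hu tree, then $wt(P)\le g(P)$ for every partition $P$. Hence $c_j\le t_j$ for all $j$.*

**Proof:** If an edge $uv$ of $G$ crosses $P$, so does some edge $e$ on the path from $u$ to $v$ in $T$. The weight of $uv$ is counted in $g(e)$. ∎

Let $\sigma(m,k)$ be the number of partitions of an $m$-element set into $k$ non-empty parts, with $\sigma(0,0)=1$.

**Lemma 2** *Let $F$ be a set of $i$ edges of a tree on $V$. The number of $k$-cuts whose set of crossing tree edges is exactly $F$ is $\sigma(i,k-1)$. Hence the list $t_1,t_2,\dots$ depends only on $k$ and $g_1,\dots,g_{n-1}$, and not on the shape of the tree.*

**Proof:** Contract the edges outside $F$. We must count the partitions of a tree with $i$ edges into $k$ independent sets. A leaf either forms a part by itself, or joins one of the $k-1$ parts not containing its neighbor. This gives the recurrence

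$$\sigma(i,k-1)=\sigma(i-1,k-2)+(k-1)\,\sigma(i-1,k-1),\tag{1}$$

and the boundary values, at $i=0$ or $k=1$, agree. ∎

The algorithm finds $t_j$ approximately, by the usual rounding for knapsack problems. Its input satisfies $1\le j\le\sigma(n,k)$.

**Algorithm RANK:**

1. Find a Gomory–Hu tree, with weights $g_1\le\dots\le g_{n-1}$.
2. Find the least $m$ with $\sigma(m+1,k)\ge j$. If $g_m=0$, output 0 and stop. Otherwise round each tree weight up to a multiple of $\delta=g_m/(2n^2)$.
3. Output the weight of the $j$-th lightest $k$-cut of the rounded tree.

**Lemma 3** *The output $\tau$ satisfies $t_j\le\tau\le(1+\frac1{2n})t_j$. Steps 2 and 3 take $O(n^5)$ arithmetic operations on numbers of polynomial length.*

**Proof:** Exactly $\sigma(i+1,k)$ of the $k$-cuts are crossed only by edges among the $i$ lightest edges of $T$. Taking $i=m-1$ and $i=m$ gives $g_m\le t_j\le(n-1)g_m$. Rounding adds at most $n\delta\le t_j/(2n)$ to the weight of any $k$-cut, which proves the first claim.

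In particular $\tau\le ng_m=2n^3\delta$. By dynamic programming over the edges, count the sets of tree edges of each size and each rounded weight up to $2n^3\delta$. Lemma 2 converts these counts into counts of $k$-cuts. ∎

## 3 Performance guarantee for RANK

Throughout this section $k=2$. Our aim is the following.

**Theorem 1** *For $k=2$ and a Gomory–Hu tree, $c_j\le t_j\le\rho_nc_j$ for all $1\le j\le2^{n-1}-1$.*

For $m\ge2$ put

$$\theta_m=\frac{\lceil m/2\rceil}{2\lceil m/2\rceil-1}=\frac{\lfloor m^2/4\rfloor}{\binom m2}.$$

The sequence $\theta_m$ is non-increasing and exceeds $1/2$. Also $\rho_n=(2-2/n)/\theta_n$, so $\rho_n$ is increasing and $\rho_n\le4-4/n$.

In the rest of this section the trivial partition $\{V\}$ also counts as a cut, of weight 0. Cuts then correspond one-to-one to sets of edges of $T$. Let $\nu_T(x)$ be the number of such sets of weight strictly less than $x$. We shall prove a statement suited to induction.

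**Lemma 4** *Let $T$ be admissible, and let $\mathcal F$ be a family of cuts, each of weight at most $W$ in $G$. If $|\mathcal F|>\nu_T(x)$, then $x\le\rho_nW$.*

To deduce Theorem 1, let $\mathcal F$ consist of the trivial cut and the $j$ lightest non-trivial cuts. Since $\nu_T(t_j)\le j$, Lemma 4 applies with $W=c_j$ and $x=t_j$.

The idea is that a large family lets us choose the sides of many vertices freely. If we choose at random, the resulting member of $\mathcal F$ is heavy on average. We fix $T$, $\mathcal F$ and $W$ as in Lemma 4.

A *tree order* is an ordering of $V$ which starts with a root $r$ of $T$, and in which every other vertex comes after its parent. For $v\ne r$ let $g(v)$ be the weight of the edge from $v$ to its parent, and let $g(S)=\sum_{v\in S}g(v)$. We represent a cut by a vector $y$ of signs $\pm1$ with $y(r)=1$. Thus $\mathcal F$ is a family of sign vectors indexed by the ordered set $V-r$.

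**Order-shattering:** A family of sign vectors *order-shatters* a set $S$ of coordinates if there is a rule, giving each coordinate outside $S$ as a function of the earlier coordinates, such that every choice of signs on $S$ produces a member of the family. A subset of an order-shattered set is again order-shattered.

**Lemma 5** ([ARS]) *A family $\mathcal H$ of sign vectors order-shatters exactly $|\mathcal H|$ sets.*

**Proof:** This is clear when there are no coordinates. Otherwise split $\mathcal H$ by its first coordinate $u$ into families $\mathcal H^+$ and $\mathcal H^-$ on the remaining coordinates. Let $u\notin S$. Then $\mathcal H$ order-shatters $S$ iff at least one of $\mathcal H^+,\mathcal H^-$ does, and it order-shatters $S\cup\{u\}$ iff both order-shatter $S$. By induction the total number is $|\mathcal H^+|+|\mathcal H^-|$. ∎

For a random cut $y$, let $d(u,v)=\Pr[y(u)\ne y(v)]$. This satisfies the triangle inequality, and the expected weight of $y$ is $\sum_{ab\in E}wt(ab)\,d(a,b)$.

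**Lemma 6** *Suppose we are given centers $u_1,\dots,u_m$, radii $R_i\ge0$ and partners $u_i'\neq u_i$, such that $R_i+R_l\le d(u_i,u_l)$ for $i\ne l$, and $R_i\le d(u_i,u_i')$. Then the expected weight of $y$ is at least $\sum_iR_i\,\lambda(u_i,u_i')$.*

**Proof:** Let $f_i(v)=\max\{0,R_i-d(u_i,v)\}$. For $0\le s<R_i$, the set $\{v:f_i(v)>s\}$ contains $u_i$ but not $u_i'$. Integrating over $s$,

$$\sum_{ab\in E}wt(ab)\,|f_i(a)-f_i(b)|\ge R_i\,\lambda(u_i,u_i').$$

It remains to check that $\sum_i|f_i(a)-f_i(b)|\le d(a,b)$. If at most one term is non-zero, this is the triangle inequality. Otherwise, since the $f_i$ have disjoint supports, there are $i\ne l$ for which the sum equals $R_i+R_l-d(u_i,a)-d(u_l,b)$. This is at most $d(a,b)$, because $R_i+R_l\le d(u_i,u_l)$. ∎

Our random signs should differ as often as possible, and should also be hard for the rule to predict.

**Lemma 7** *Draw $z_1,\dots,z_m$ without replacement from an urn holding $\lceil m/2\rceil$ signs of each kind. Any two draws differ with probability $\theta_m$. If $i<m$ and $f$ is a sign determined by $z_1,\dots,z_{i-1}$, then $\Pr[z_i\ne f]\ge\theta_m/2$.*

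**Proof:** The first claim is immediate. Exchanging $z_i$ and $z_m$ preserves the distribution and does not change $f$. So $2\Pr[z_i\ne f]=\Pr[z_i\ne f]+\Pr[z_m\ne f]\ge\theta_m$. ∎

Let $S\subseteq V-r$. Call $v\in S$ *anchored* if its nearest ancestor outside $S$ precedes all of $S$ in the order. The first element of $S$ is always anchored.

**Lemma 8** *If $\mathcal F$ order-shatters $S$ and $v\in S$ is anchored, then $W\ge\frac{\theta_n}2\,(g(S)+g(v))$.*

**Proof:** Let $b$ be the nearest ancestor of $v$ outside $S$. Since $b$ precedes $S$, the rule gives it a constant sign $y(b)$. Draw $z_1,\dots,z_n$ as in Lemma 7. Give the $i$-th element of $S$ the sign $y(b)z_1z_{i+1}$, and let the rule fill in the rest. The result is a random member of $\mathcal F$.

Any two vertices of $S\cup\{b\}$ are at distance $\theta_n$. Take them as centers, each with radius $\theta_n/2$. Every element of $S$ is at distance at least $\theta_n/2$ from its parent. If $|S|<n-1$ this follows from Lemma 7, since the parent's sign is determined by earlier draws. If $|S|=n-1$, the parent is itself a center.

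On the tree path from $b$ down to $v$, let each vertex other than $v$ have the next vertex as its partner. Let all other centers, including $v$, have their parents as partners. The parent edge of each element of $S$ is then used once, except that of $v$, which is used twice. Now apply Lemma 6 and admissibility. ∎

**Remark:** This already gives the factor 4. By Lemma 5, if $x>0$ and $|\mathcal F|>\nu_T(x)$, some order-shattered set has $g(S)\ge x$, and so $W\ge x/4$. The rest of the section obtains the exact factor.

The second bound uses the cuts that separate the first two vertices $r,r'$ of the order. Let $U=V-\{r,r'\}$. Split $\mathcal F$ by the sign of $r'$ into families $\mathcal F^+$ and $\mathcal F^-$ of vectors indexed by $U$.

**Lemma 9** *Let $n\ge5$ and $\theta=\theta_{n-3}$. If $\mathcal F^-$ order-shatters a set $S$ with $|S|\le n-4$, then $W\ge\frac\theta2\,g(S)+(1-\theta)\,g(r')$.*

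**Proof:** Draw $z_1,\dots,z_{n-3}$ as in Lemma 7, give the $i$-th element of $S$ the sign $z_i$, and complete this by the rule to a member of $\mathcal F^-$. Then $d(r,r')=1$. Each element of $S$ is at distance $1/2$ from $r$ and from $r'$, at distance $\theta$ from the other elements, and at distance at least $\theta/2$ from its parent.

Apply Lemma 6 with centers $S\cup\{r,r'\}$. The elements of $S$ have radius $\theta/2$ and their parents as partners. The vertices $r$ and $r'$ have radius $(1-\theta)/2$ and each other as partners. ∎

We will scale the weights so that $x=n-1$. With this in mind, call a set $S\subseteq V-r$ *heavy* if $g(S)\ge n-1$. Call a tree edge *big* if its weight is at least 1, and a vertex $v\neq r$ big if $g(v)\ge1$. A heavy set is *good* if it has a big anchored element. Let $M$ be the largest weight in $T$. Two kinds of heavy sets are always good:

(i) those whose first element is big;

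(ii) final segments of the order, since all their elements are anchored and the heaviest is big.

**Lemma 10** *Let $n\ge6$ be even. Suppose that $M\ge1$, $(n-5)M\le n-2$ and $(n-4)M<n$. Then there is a tree order in which every heavy set is good.*

**Proof:** In a heavy set of size at most $n-4$, each element has weight at least $n-1-(n-5)M\ge1$. Such a set is good by (i), so we need only consider heavy sets $S$ of size at least $n-3$.

Suppose two big edges share a vertex. Start the order with this vertex, followed by the other ends of the two edges. If $S$ contains one of these ends, it is good by (i). Otherwise it is good by (ii).

Suppose instead that the big edges form a matching. Start the order with the ends $r,r'$ of an edge of weight $M$. By (i) and (ii) we may assume that $r'\notin S$ and $|S|=n-3$. If $S$ has $i$ big elements, then $n-1\le iM+(n-3-i)$, that is, $i(M-1)\ge2$. Since $M-1<4/(n-4)$ and $n$ is even, $i\ge n/2-1$. So the parent edges of these $i$ elements, together with $rr'$, form a perfect matching. The first element of $S$ is covered by this matching, and is therefore either big or the parent of a big element of $S$. In both cases $S$ has a big anchored element. ∎

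**Proof of Lemma 4:** Take a counterexample with $n\ge2$ as small as possible. Then $x>\rho_nW\ge0$, and we scale so that $x=n-1$. Thus

$$W<\frac{n-1}{\rho_n}=\frac{n\theta_n}2=\begin{cases}\dfrac{n+1}4,&n\text{ odd},\\[2mm]\dfrac{n+1}4+\dfrac1{4(n-1)},&n\text{ even}.\end{cases}\tag{2}$$

In any tree order, $\mathcal F$ order-shatters a heavy set, by Lemma 5. If this set were good, Lemma 8 would give $W\ge n\theta_n/2$. Hence

$$\text{every tree order has a heavy set that is not good.}\tag{3}$$

In particular a heavy set exists, so $M\ge1$. Fix a tree order starting with the ends $r,r'$ of an edge of weight $M$, and let $S_0$ be a heavy set that is not good. By (i) and (ii), $S_0$ is a proper subset of $U$. So $1\le|S_0|\le n-3$, which gives $n\ge4$ and

$$M\ge\frac{n-1}{n-3}.\tag{4}$$

Identify $r$ and $r'$, obtaining $G'$ and $T'$. The members of $\mathcal F^+$ are cuts of $G'$, and $x>\rho_{n-1}W$. By the minimality of $n$, $|\mathcal F^+|\le\nu_{T'}(x)$. Since $\nu_T(x)=\nu_{T'}(x)+\nu_{T'}(x-M)$, we get

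$$|\mathcal F^-|>\nu_{T'}(x-M).$$

So $\mathcal F^-$ is non-empty, which implies $W\ge M$. By Lemma 5, $\mathcal F^-$ also order-shatters a set $S_1\subseteq U$ with $g(S_1)\ge x-M$.

We may assume $|S_1|\le n-4$. Indeed, a larger $S_1$ misses at most one vertex of $U$, so it contains $S_0-v$ for some $v\in S_0$, and we can use $S_0-v$ instead.

For $n=4,5$, (4) gives $W\ge M\ge2$, contradicting (2). For $n=6$, (2) gives $M\le W<9/5$, and Lemma 10 contradicts (3). Hence $n\ge7$, and $\theta=\theta_{n-3}\le2/3$. Lemma 9 gives

$$W\ge\frac\theta2(n-1)+\Big(1-\frac{3\theta}2\Big)M,\tag{5}$$

where the coefficient of $M$ is non-negative.

If $n$ is odd, then $\theta=\frac{n-3}{2(n-4)}$. Substituting (4) in (5),

$$W\ge\frac{n+1}4+\frac{n-7}{2(n-3)(n-4)},$$

which contradicts (2).

If $n$ is even, then $n\ge8$ and $\theta=\frac{n-2}{2(n-3)}$. Since $\frac{n-2}{n-5}\le\frac n{n-4}$ in this range, Lemma 10 and (3) imply $M\ge\frac{n-2}{n-5}$. Substituting in (5),

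$$W\ge\frac{n+1}4+\frac{2n-13}{4(n-3)(n-5)}.$$

This also contradicts (2), because $(2n-13)(n-1)-(n-3)(n-5)=n^2-7n-2>0$. Lemma 4, and with it Theorem 1, is proved. ∎

## 4 Extension to k-cuts

Now let $k$ be arbitrary. We first compare the partial sums of the two lists.

**Theorem 2** *For any admissible tree and all $k$ and $j$,*

$$t_1+\dots+t_j\le(2-2/n)(c_1+\dots+c_j).$$

Together with Lemma 1, this shows that the $j$ lightest $k$-cuts of a Gomory–Hu tree are a $(2-2/n)$-approximate solution to the problem of finding $j$ distinct $k$-cuts of $G$ of least total weight. The proof uses the inequality of Saran and Vazirani for all numbers of parts at once. We include its proof, since we need it for admissible trees.

**Lemma 11** ([SV, Va]) *If $T$ is admissible and $P$ is a partition with $m+1$ parts, then $g_1+\dots+g_m\le(2-\frac2{m+1})\,wt(P)$.*

**Proof:** Shrinking the parts of $P$ turns $T$ into a connected multigraph. Choose a spanning tree of it, rooted at the part whose boundary in $G$ is heaviest. The boundary of any other part separates the ends of the edge to its parent, and so weighs at least as much as that edge. These $m$ edges of $T$ are distinct. All $m+1$ boundaries together weigh $2wt(P)$, and we have omitted the heaviest. ∎

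**Proof of Theorem 2:** Let $\mathcal F$ consist of the $j$ lightest $k$-cuts of $G$, and let $D(uv)$ be the number of them that separate $u$ and $v$. Let $T^*$ be a minimum spanning tree of the complete graph on $V$ with lengths $D$. Number its edges so that $D(e_1)\ge\dots\ge D(e_{n-1})$, and give $e_i$ the weight $g_i$. By Lemma 2, the $k$-cuts of $T^*$ have the same list of weights as those of $T$. The total weight of $\mathcal F$ in $T^*$ is therefore

$$\sum_i g_i\,D(e_i)\ge t_1+\dots+t_j.$$

For an integer $s\ge1$, let $P_s$ be the partition of $V$ into the components formed by the pairs with $D<s$. Every edge crossing $P_s$ has $D\ge s$. By Kruskal's algorithm, $P_s$ has $m_s+1$ parts, where $m_s$ is the number of $i$ with $D(e_i)\ge s$. Lemma 11 now gives

$$\sum_ig_iD(e_i)=\sum_{s\ge1}(g_1+\dots+g_{m_s})\le\Big(2-\frac2n\Big)\sum_{s\ge1}wt(P_s)\le\Big(2-\frac2n\Big)\sum_{e\in E}wt(e)D(e).$$

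The last sum is $c_1+\dots+c_j$. ∎

To pass from sums to single entries, we show that in a tree the average of $t_1,\dots,t_j$ is not far below $t_j$.

**Lemma 12** *If all tree weights are at most $M$, then $\frac1j(t_1+\dots+t_j)\ge(1-\frac1k)(t_j-M)$.*

**Proof:** Let $x=t_j$. The first $j$ entries consist of all entries below $x$ and some entries equal to $x$. So it suffices to divide the $k$-cuts of weight below $x$ into classes, each of average weight at least $(1-1/k)(x-M)$.

Let $F$ be a set of tree edges of weight below $x$. Scan the edges of $T$ in a fixed order, discarding those not in $F$, and stop as soon as the total weight of the undiscarded edges, scanned or not, is below $x$. This total is at least $x$ at the start, so it is at least $x-M$ when we stop. Every set that agrees with $F$ on the scanned edges has weight below $x$, and stops the scan at the same point. These sets form the class of $F$. We classify $k$-cuts by their sets of crossing tree edges.

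Pick a $k$-cut uniformly from a non-empty class. Each scanned, undiscarded edge crosses it. By Lemma 2 and (1), adding an edge to a set multiplies its number of $k$-cuts by at least $k-1$. So each unscanned edge crosses it with probability at least $1-1/k$. The expected weight is therefore at least $(1-1/k)(x-M)$. ∎

**Theorem 3** *Let $T$ be a Gomory–Hu tree, and let $M_j$ be its largest weight not exceeding $c_j$. For all $k$ and $j$,*

$$c_j\le t_j\le\frac{2k}{k-1}\Big(1-\frac1n\Big)c_j+M_j.$$

**Proof:** A tree edge heavier than $c_j$ crosses none of the $j$ lightest $k$-cuts of $G$; in particular $M_j$ exists. Identify the ends of each such edge, in both $G$ and $T$. This leaves $c_1,\dots,c_j$ unchanged and cannot decrease $t_j$. The new tree is admissible, has at most $n$ vertices, and has weights at most $M_j$. By Lemma 12 and Theorem 2, $(1-1/k)(t_j-M_j)\le(2-2/n)c_j$. ∎

**Theorem 4** *For a Gomory–Hu tree and all $k$ and $j$, $c_j\le t_j\le(4-3/n)c_j$. Algorithm RANK outputs a number between $c_j$ and $4c_j$, using $n-1$ maximum flow computations and $O(n^5)$ further arithmetic operations.*

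**Proof:** For $k=2$ use Theorem 1. For $k\ge3$ use Theorem 3, with $2k/(k-1)\le3$ and $M_j\le c_j$. The claim about RANK follows from Lemma 3, since $(4-\frac3n)(1+\frac1{2n})<4$. ∎

## 5 Lower bound

One example shows that Theorems 1 and 2 are exact, and that the coefficient in Theorem 3 is asymptotically right.

**Theorem 5** *Let $G$ be the complete graph on $n$ vertices with unit weights, and let $j=\sigma(n,k)$.*

(a) *For $k=2$, $t_j=\rho_nc_j$. No estimate computed from the Gomory–Hu tree alone has a guarantee better than $\rho_n$.*

(b) *For every $k$, $t_1+\dots+t_j=(2-2/n)(c_1+\dots+c_j)$.*

(c) *For fixed $k$, $(t_j-M_j)/c_j\to2k/(k-1)$ as $n\to\infty$.*

**Proof:** The Gomory–Hu tree is a star whose edges have weight $n-1$. Its heaviest $k$-cut has the center as one part, so $t_j=(n-1)^2$.

For $k=2$ we have $c_j=\lfloor n^2/4\rfloor$. The star is also its own Gomory–Hu tree, and its own $j$-th cut has weight $(n-1)^2$. An estimate that sees only the tree must serve both graphs, which proves (a).

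Every pair of vertices is separated by the same number of $k$-cuts. The ratio of the sums in (b) is therefore the ratio of the total edge weights, $(n-1)^2/\binom n2=2-2/n$.

For (c), the heaviest $k$-cut of $G$ has parts as equal as possible. So $c_j=(1-1/k)n^2/2+O(k)$, while $M_j=n-1$. ∎

**Remark:** The bad position need not be near the end of the list. Attach any number of pendant edges, each heavier than $(m-1)^2$, to the complete graph on $m$ vertices. For $k=2$ the ratio $\rho_m$ then occurs at $j=2^{m-1}-1$.

## 6 Counting light cuts

Let $T$ be a Gomory–Hu tree, and let $N_G(W)$ and $N_T(W)$ be the numbers of $k$-cuts of weight at most $W$ in $G$ and in $T$. If we allow a constant factor in the count, the factor in the weight drops to nearly 2.

**Theorem 6** *For all $k$, all $W\ge0$ and all $\epsilon>0$,*

$$N_T(W)\le N_G(W)\le\min\Big\{N_T(4W),\ \big(1+\tfrac1\epsilon\big)N_T\big((2+2\epsilon)W\big)\Big\}.$$

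*An integer between $N_G(W/4)$ and $N_G(W)$ can be computed in polynomial time.*

**Proof:** The bounds $N_T(W)\le N_G(W)\le N_T(4W)$ follow from Theorem 4. Next let $j=N_G(W)$. By Theorem 2, $t_1+\dots+t_j\le2jW$. So at most $j/(1+\epsilon)$ of these entries exceed $(2+2\epsilon)W$, and at least $j\epsilon/(1+\epsilon)$ do not.

Finally, let $\tau_i$ be the output of RANK for position $i$, with $\tau_0=-\infty$ and $\tau_{\sigma(n,k)+1}=\infty$. Bisection finds an $i$ with $\tau_i\le W<\tau_{i+1}$, whether or not the $\tau_i$ are monotone. By Theorem 4, $N_G(W/4)\le i\le N_G(W)$. ∎

For $k=2$ this contains Karger's bound [Ka]. If $g_1>0$ and $W=\alpha g_1$ with $\alpha$ fixed, choose $\epsilon$ so that $(2+2\epsilon)\alpha<\lfloor2\alpha\rfloor+1$. Only sets of at most $\lfloor2\alpha\rfloor$ tree edges are then counted, so $N_G(W)=O(n^{\lfloor2\alpha\rfloor})$. The constant 2 cannot be lowered: the unit cycle has $\binom n2$ cuts of weight 2, while its tree has only $n-1$ cuts of weight below 4.

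When the tree weights are spread out, Theorem 6 says much more. Suppose $k=2$ and $g_i=i$. Then $N_T(W)$ counts partitions of the positive integers up to $W$ into distinct parts less than $n$. Every graph with these tree weights therefore has $\exp(\Theta(\sqrt W))$ cuts of weight at most $W$, for $2\le W\le n^2$. The bound in terms of the minimum cut gives only $n^{2W}$.

## 7 Discussion and open problems

For $k=2$ the worst ratio $t_j/c_j$ is now known for every $n$. For fixed $k\ge3$ we have not determined it. By Theorems 3 and 5, its supremum over all graphs lies between $2+\frac2{k-1}$ and $3+\frac2{k-1}$. We expect the lower value to be the truth, as it is for $k=2$.

Theorem 5 limits only those algorithms that look at nothing but the tree. Can the ranking problem be approximated in polynomial time within a constant smaller than 4? By Theorem 6, a factor close to 2 is available if the position $j$ may also be off by a constant factor.

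Our results concern all partitions into $k$ parts. If the parts must be connected, a tree has only $\binom{n-1}{k-1}$ such partitions, and a different comparison is needed. It would be interesting to know whether that list, or the list of balanced cuts, can also be approximated within a constant factor from $O(n)$ numbers.
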